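# A SHORT PROOF OF THE DIVERGENCE PROPERTY AND PENALTY LIMITS FOR VARIANCE-PENALIZED DIVERGENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Variational formulas let one estimate a divergence from samples, and penalizing the variance of the objective can stabilize the estimate. The main theoretical result on this penalty has three parts: the penalized functional is still a divergence, it recovers the original divergence as the strength λ tends to zero, and it vanishes as λ tends to infinity. We give one short proof for the Kullback-Leibler, Rényi and f-divergences together. Up to an increasing change of scale, each objective is the difference of the means of two pointwise ordered functions, and its penalty is exactly the sum of their variances. The large-λ limit, previously obtained from near-optimizers and almost surely convergent subsequences, then follows by squaring and integrating a single inequality. The proof needs fewer hypotheses and gives the exact order of decay, 1/λ.

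## 1 INTRODUCTION

The Kullback-Leibler (KL), Rényi and f-divergences are suprema of expressions involving only expectations (Donsker & Varadhan, 1983; Nguyen et al., 2010; Birrell et al., 2020b). Sample averages of these expressions can fluctuate widely. The paper *A Variance Reduction Method for Neural-Based Divergence Estimation* (Anonymous, n.d.), called VR below, addresses this by subtracting λ times a variance term $V$ from the objective $H$.

VR justifies the construction through the divergence property (its Theorem 4, made precise in Theorems 5, 7 and 8) and the limits $\lambda\to0^+$ and $\lambda\to\infty$ (its Theorems 2 and 13). We reprove all of these statements. This note offers the following:

- **One lemma for all three families.** Every test function yields functions $u\le w$ such that $V=\mathrm{Var}_Q[u]+\mathrm{Var}_P[w]$, while $E_Q[u]-E_P[w]$ is an explicit increasing function of $H$.
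- **A direct proof.** We use no variational representation theorem, no property of the classical divergences, and no sequences of optimizers or subsequences.
- **Stronger conclusions from the same argument.** The large-λ limit comes with an explicit bound and holds for measures that are not mutually singular. For KL, f-divergences and Rényi orders in $(0,1)$, the unpenalized divergence may be infinite.

### 1.1 Related Work

The only earlier proof we know is in Appendices B and C of VR. Table 1 compares it with ours. Two of its ideas are kept. One is the exchange of suprema for $\lambda\to0^+$, which already takes one line and which we do not improve. The other is to distinguish two measures by perturbing a constant test function, which VR takes from Birrell et al. (2020a).

Our lemma builds on Birrell et al. (2020c), who pass from linear objectives to the Donsker-Varadhan and Rényi objectives by optimizing over shifts and scalings. The shift in equation (10) is their optimal one. The observation added here is that a further division by the common exponential moment turns VR's nonlinear penalty into a sum of ordinary variances, while preserving a pointwise order.

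Bounds on a difference of means in terms of variances go back to Hammersley (1950) and Chapman & Robbins (1951). Inequality (14) is an elementary bound of this kind. For a single function, $u=w$, Nishiyama (2022) gives the sharp bound in terms of total variation. None of these results is assumed below.

Table 1: Ingredients of the two proofs.

| Statement | VR | This note |
|---|---|---|
| Value zero when $Q=P$ | Variational formulas and the classical divergences | $u\le w$ |
| Positive value when $Q\ne P$ | Differentiation of each penalized objective, and an external lemma on $f^*$ | One first-order expansion of $u,w$ |
| $\lambda\to\infty$ | Two lemmas, near-optimizers and almost surely convergent subsequences, then an argument for each family | Square and integrate one inequality |
| $\lambda\to0^+$ | Exchange of suprema | The same |

## 2 BACKGROUND ON THE RÉNYI AND f-DIVERGENCE OBJECTIVES

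Fix probability measures $Q,P$ on Ω and a set Γ of bounded measurable functions. Appendix A lists the notation. The three objectives are

$$
\begin{aligned}
H_f[g]&=E_Q[g]-E_P[f^*(g)],\\
H_{\rm KL}[g]&=E_Q[g]-\log E_P[e^g],\\
H_\alpha[g]&=\frac1{\alpha-1}\log E_Q[e^{(\alpha-1)g}]-\frac1\alpha\log E_P[e^{\alpha g}],\qquad \alpha\in\mathbb R\setminus\{0,1\}.
\end{aligned}\tag{1}
$$

Here $f:\mathbb R\to(-\infty,\infty]$ is convex, $f(1)=0$, and $f^*(y)=\sup_x\{xy-f(x)\}$. Taking $x=1$ gives

$$f^*(y)\ge y\qquad\text{for all }y.\tag{2}$$

When $f$ is finite near 1, let $\nu_0=f'_+(1)$ be its right derivative there. The supporting line $f(x)\ge\nu_0(x-1)$ gives $f^*(\nu_0)\le\nu_0$, and therefore

$$f^*(\nu_0)=\nu_0.\tag{3}$$

For KL and Rényi we put $\nu_0=0$.

## 3 PENALIZED DIVERGENCES AND THEIR PROPERTIES

### 3.1 Variance Penalty

The penalties of VR are

$$
\begin{aligned}
V_f[g]&=\mathrm{Var}_Q[g]+\mathrm{Var}_P[f^*(g)],\\
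V_{\rm KL}[g]&=\mathrm{Var}_Q[g]+\frac{\mathrm{Var}_P[e^g]}{(E_P[e^g])^2},\\
V_\alpha[g]&=\frac{\mathrm{Var}_Q[e^{(\alpha-1)g}]}{(\alpha-1)^2(E_Q[e^{(\alpha-1)g}])^2}+\frac{\mathrm{Var}_P[e^{\alpha g}]}{\alpha^2(E_P[e^{\alpha g}])^2}.
\end{aligned}\tag{4}
$$

Let $(H,V)$ be any of the three pairs. For $\lambda\ge0$ set

$$D^\lambda(Q\|P)=\sup_{g\in\Gamma+\mathbb R}\{H[g]-\lambda V[g]\}.\tag{5}$$

In the KL and Rényi cases, adding a constant to $g$ changes neither $H$ nor $V$. Thus (5) is exactly VR's $D_f^{\Gamma,\lambda}$, $D_{\rm KL}^{\Gamma,\lambda}$ or $R_\alpha^{\Gamma,\lambda}$, and $D^0$ is its unpenalized counterpart. Put

$$\kappa=\alpha(1-\alpha)\ \text{ for Rényi},\qquad \kappa=0\ \text{ for KL and }f\text{-divergences}.$$

### 3.2 Limits and Divergence Property

**Theorem 1 (Penalty limits).**

1. *In the f-divergence case, assume that $f^*$ is finite everywhere. In all three cases,*
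$$\lim_{\lambda\to0^+}D^\lambda(Q\|P)=D^0(Q\|P).\tag{6}$$

2. *Assume that Γ contains a constant and that $Q,P$ are not mutually singular, so that $m=(Q\wedge P)(\Omega)>0$. In the f-divergence case, assume that $f$ is finite near 1. If $\kappa\ge0$, set $\theta=1$. If $\kappa<0$, assume $D^0(Q\|P)<\infty$ and set $\theta=e^{\kappa D^0(Q\|P)}$. Then, for every $\lambda>0$,*
$$0\le D^\lambda(Q\|P)\le\frac1{2m\theta^2\lambda}.\tag{7}$$
*In particular, $D^\lambda(Q\|P)\to0$ as $\lambda\to\infty$.*

**Theorem 2 (Divergence property).** *Let Ψ be a nonempty determining set of bounded measurable functions. Assume that each $\psi\in\Psi$ satisfies $\epsilon\psi\in\Gamma+\mathbb R$ for all $\epsilon$ in some neighborhood of 0. In the f-divergence case, assume also that $f$ is finite near 1, and that $f^*$ is finite near $\nu_0$ and differentiable at $\nu_0$. Then, for all $\lambda\ge0$ and all $Q,P$, we have $D^\lambda(Q\|P)\ge0$, with equality exactly when $Q=P$.*

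**Remark 3.** Part 1 of Theorem 1 is VR's Theorem 2. Part 2 contains VR's Theorem 13, because $Q\ll P$ rules out mutual singularity. Our Theorem 2 contains VR's Theorems 4, 5, 7 and 8, because their conditions $\epsilon\psi\in\Gamma$ and $c_0+\epsilon\psi\in\Gamma$ each imply $\epsilon\psi\in\Gamma+\mathbb R$.

Appendix B proves the common lemma. Appendices C and D deduce Theorems 2 and 1, respectively.

## REFERENCES

Anonymous. A variance reduction method for neural-based divergence estimation. Manuscript submitted for double-blind review, n.d.

J. Birrell, P. Dupuis, M. A. Katsoulakis, Y. Pantazis, and L. Rey-Bellet. (f, Γ)-divergences: Interpolating between f-divergences and integral probability metrics. arXiv:2011.05953, 2020a.

J. Birrell, P. Dupuis, M. A. Katsoulakis, L. Rey-Bellet, and J. Wang. Variational representations and neural network estimation of Rényi divergences. arXiv:2007.03814, 2020b.

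J. Birrell, M. A. Katsoulakis, and Y. Pantazis. Optimizing variational representations of divergences and accelerating their statistical estimation. arXiv:2006.08781, 2020c.

G. E. P. Box and D. R. Cox. An analysis of transformations. *Journal of the Royal Statistical Society, Series B*, 26(2):211–252, 1964.

D. G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 22(4):581–586, 1951.

M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time. IV. *Communications on Pure and Applied Mathematics*, 36(2):183–212, 1983.

J. M. Hammersley. On estimating restricted parameters. *Journal of the Royal Statistical Society, Series B*, 12(2):192–240, 1950.

X. Nguyen, M. J. Wainwright, and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 56(11):5847–5861, 2010.

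T. Nishiyama. Lower bounds for the total variation distance given means and variances of distributions. arXiv:2212.05820, 2022.

## A NOTATION

The space Ω is an arbitrary measurable space, and $\Gamma+\mathbb R=\{g+c:g\in\Gamma,\ c\in\mathbb R\}$. A set Ψ is **determining** if any two distinct probability measures give different means to some $\psi\in\Psi$.

If $q,p$ are the densities of $Q,P$ with respect to $Q+P$, then $Q\wedge P$ is the measure with density $\min(q,p)$. It is bounded above by both $Q$ and $P$, and it vanishes exactly when they are mutually singular.

By (2), $f^*(g)$ is bounded below for bounded $g$. If $E_P[f^*(g)]=\infty$, then $g$ contributes $-\infty$ to (5) and is ignored. We allow $V_f[g]=\infty$, with $0\cdot\infty=0$.

## B LINEAR FORM OF THE OBJECTIVES

Define

$$\phi_t(x)=\int_0^x e^{ts}\,ds=\begin{cases}(e^{tx}-1)/t,&t\ne0,\\ x,&t=0.\end{cases}\tag{8}$$

This is the transform of Box & Cox (1964), applied to $e^x$. The integral shows that $\phi_t(x)$ is nondecreasing in $t$ for either sign of $x$. It is strictly increasing in $x$, with $\phi_t(0)=0$ and $\phi_t'(0)=1$.

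**Lemma 4.** *For every test function $g$ there are measurable functions $u\le w$ with*

$$\phi_\kappa(H[g])=E_Q[u]-E_P[w],\qquad V[g]=\mathrm{Var}_Q[u]+\mathrm{Var}_P[w].\tag{9}$$

*Proof.* For f-divergences, take $u=g$ and $w=f^*(g)$, and use (2).

For Rényi, and for KL with $\alpha=1$, put

$$h=g+c,\qquad c=\log\frac{E_Q[e^{(\alpha-1)g}]}{E_P[e^{\alpha g}]}.\tag{10}$$

This shift preserves $H$ and $V$, and it gives $E_Q[e^{(\alpha-1)h}]$ and $E_P[e^{\alpha h}]$ a common value $Z>0$. Take

$$u=\phi_{\alpha-1}(h)/Z,\qquad w=\phi_\alpha(h)/Z.\tag{11}$$

Monotonicity in $t$ gives $u\le w$, and the variance identity is the definition (4). For KL we have $Z=1$, so $E_Q[u]-E_P[w]=E_Q[h]=H[g]$. For Rényi, the identity $\frac1{\alpha-1}-\frac1\alpha=-\frac1\kappa$ gives

$$H[g]=-\frac{\log Z}{\kappa},\qquad E_Q[u]-E_P[w]=\frac{Z^{-1}-1}{\kappa}=\phi_\kappa(H[g]).\qquad\square$$

## C DIVERGENCE PROPERTY

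*Proof of Theorem 2.* Taking $\epsilon=0$ shows that $\Gamma+\mathbb R$ contains the constants. By (1), (3) and (4),

$$H[\nu_0]=V[\nu_0]=0,\tag{12}$$

so $D^\lambda\ge0$. If $Q=P$, then (9) and $u\le w$ give $H[g]\le0$ for every $g$, so $D^\lambda=0$.

If $Q\ne P$, choose $\psi\in\Psi$ with $\delta=E_Q[\psi]-E_P[\psi]\ne0$, and take $g=\nu_0+\epsilon\psi\in\Gamma+\mathbb R$. As $\epsilon\to0$, the functions $u$ and $w$ constructed in Lemma 4 both equal $c+\epsilon\psi+o(\epsilon)$, uniformly on Ω, with the same constant $c=c(\epsilon)$:

- For f-divergences, take $c=\nu_0$. By (2) and (3), $f^*(y)-y$ attains its minimum value 0 at $\nu_0$, so its derivative vanishes there.
- For KL and Rényi, use (10) and (11), where $c=O(\epsilon)$, $Z=1+O(\epsilon)$ and $\phi_t(x)=x+O(x^2)$.

Hence (9) gives $\phi_\kappa(H[g])=\epsilon\delta+o(\epsilon)$ and $V[g]=O(\epsilon^2)$. Since $\phi_\kappa^{-1}(y)=y+o(y)$,

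$$H[g]-\lambda V[g]=\epsilon\delta+o(\epsilon).$$

This is positive for small $\epsilon$ with the sign of δ. □

## D CONVERGENCE PROOFS

*Proof of Theorem 1, part 1.* Every $V[g]$ is finite. In the f-divergence case this holds because the finite convex function $f^*$ is bounded on bounded intervals. As $V\ge0$, the value $D^\lambda$ is nonincreasing in λ. Exchanging suprema, as in VR,

$$\lim_{\lambda\to0^+}D^\lambda=\sup_g\,\sup_{\lambda>0}\{H[g]-\lambda V[g]\}=\sup_gH[g]=D^0.\qquad\square$$

*Proof of Theorem 1, part 2.* The lower bound follows from (12). For the upper bound, only test functions with $H=H[g]>0$ matter. For $0\le s\le H\le D^0$ we have $e^{\kappa s}\ge\theta$, so $\phi_\kappa(H)\ge\theta H$. By Lemma 4, at every point of Ω,

$$0<\theta H\le E_Q[u]-E_P[w]\le(E_Q[u]-u)+(w-E_P[w]).\tag{13}$$

Square, use $(a+b)^2\le2a^2+2b^2$, and integrate against $Q\wedge P$. This measure has mass $m$ and is bounded above by both $Q$ and $P$, so

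$$m\theta^2H^2\le2\,\mathrm{Var}_Q[u]+2\,\mathrm{Var}_P[w]=2V[g].\tag{14}$$

Therefore

$$H-\lambda V[g]\le H-\tfrac12\lambda m\theta^2H^2\le\frac1{2m\theta^2\lambda}.\qquad\square$$

The proofs are now complete. We close with two remarks on sharpness.

**Remark 5.** The order $1/\lambda$ in (7) is exact whenever Theorem 2 also applies and $Q\ne P$. Appendix C provides constants $a,b>0$ such that $H[g]\ge a|\epsilon|$ and $V[g]\le b\epsilon^2$ for small $\epsilon$ with the sign of δ. Choosing $|\epsilon|=a/(2b\lambda)$ gives $D^\lambda\ge a^2/(4b\lambda)$ for all large λ.

**Remark 6.** Neither the non-singularity assumption nor, for $\alpha>1$, the finiteness assumption can be deleted from part 2 of Theorem 1. Let Γ consist of all bounded measurable functions, suppose $P(A)=0<Q(A)$, and take $g=\nu_0+n1_A$ with $n>0$. If $Q(A)=1$, then $H[g]=n$ and $V[g]=0$ in all three families. If $Q(A)$ is merely positive and $\alpha>1$, then

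$$H_\alpha[g]\ge n+\frac{\log Q(A)}{\alpha-1},\qquad V_\alpha[g]\le\frac1{(\alpha-1)^2Q(A)}.$$

In both cases, letting $n\to\infty$ gives $D^\lambda(Q\|P)=\infty$ for every λ.
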